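# On the Consistency of Ordinal Regression with Common Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Threshold models for ordinal regression learn one score and a vector of thresholds common to all samples. The consistency theorem of Pedregosa, Bach and Gramfort for V-shaped losses requires instead that the thresholds vary with the sample. We determine what convex surrogates can guarantee without this assumption. To every V-shaped loss $\ell$ that penalizes all errors we associate a computable constant $\rho(\ell)\in[1,2]$. We construct a sum of hinge losses, with learned common thresholds, for which the $\ell$-risk is at most $\rho(\ell)$ times the Bayes risk plus the surrogate excess risk. We prove that no convex threshold model with common thresholds has a smaller factor. We characterize the losses with $\rho(\ell)=1$. They include all convex losses, and for them we obtain consistency under every distribution, with a linear excess risk bound.

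## 1 Introduction

Many prediction tasks have a few ordered outcomes, such as the grade of a tumor or the number of stars in a review. The cost of an error then depends on how far the prediction falls from the truth. Learning from such labels is known as *ordinal regression*.

The *threshold-based approach* learns a real-valued score and cuts the real line into one interval per label. It includes the cumulative link models [10], support vector ordinal regression [2] and their margin-based relatives [9, 15]. These methods fit the score and the thresholds by minimizing a convex *surrogate loss function*, and they use the same thresholds for every sample.

A surrogate is *consistent* if minimizing it over the population leads to the Bayes risk. Pedregosa, Bach and Gramfort [12, Result 2] gave a surrogate for every symmetric V-shaped loss whose minimizers are Bayes predictors, provided that each threshold may be an arbitrary function of the sample. They observed that the conclusion can fail for common thresholds, and they asked for excess risk bounds. The later guarantees that we know for learned common thresholds restrict the distribution of the data [13, 17, 18].

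We obtain the optimal distribution-free guarantee for common thresholds. The construction needs two changes to the surrogate of [12], both of which preserve convexity: a minimum spacing between thresholds, and new weights. We show that (**Result 1**) spacing alone brings the hinge surrogate within twice the Bayes risk, for every V-shaped loss and any number of labels. Our main theorem (**Result 2**) gives, for each loss that penalizes all errors, the smallest factor $\rho(\ell)$ that any convex surrogate can achieve, together with weights that attain it. We then (**Result 3**) characterize the losses for which this factor is one, and show that freeing the thresholds does not enlarge this class. Finally, we (**Result 4**) give $\rho(\ell)$ in closed form for metrics and (**Result 5**) show that no other way of turning the score into a label improves the universal constant two. All our upper bounds are linear in the surrogate excess risk.

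**Notation.** We write $[k]=\{1,\dots,k\}$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Vectors are in boldface, and inequalities between them are coordinatewise. The probability simplex of $\mathbb R^k$ is $\Delta_k$, with vertices $\mathbf e_1,\dots,\mathbf e_k$. The relative interior of a convex set $\Theta$ is $\operatorname{ri}\Theta$.

## 2 Problem Setting

Let $(X,Y)$ be a random pair in $\mathcal X\times[k]$, with $k\ge2$, and let $\boldsymbol\eta(X)\in\Delta_k$ be the conditional distribution of $Y$. Predicting $j$ when the label is $y$ costs $\ell(y,j)\ge0$. We write $\mathbf L_j=(\ell(y,j))_{y\in[k]}$.

The loss is *V-shaped* if each $\ell(y,\cdot)$ is nonincreasing up to $y$ and nondecreasing from $y$ on. We do not require symmetry. We normalize $\ell(y,y)=0$. This lowers all risks by the same nonnegative constant, so our upper bounds carry over to unnormalized losses. Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest values of $\ell(y,j)$ over $j\ne y$. We call $\ell$ *definite* if $\ell_{\min}>0$.

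Given a score $f$ and thresholds $\theta_1\le\dots\le\theta_{k-1}$, with $\theta_0=-\infty$ and $\theta_k=\infty$, the prediction is

$$\operatorname{pred}(\boldsymbol\theta,f)=i\quad\text{when}\quad\theta_{i-1}\le f<\theta_i. \tag{1}$$

The expected loss of this rule is $\mathcal R_\ell(\boldsymbol\theta,f)$, and the Bayes risk is $\mathcal R_\ell^*=\mathbb E\min_z\boldsymbol\eta(X)^T\mathbf L_z$.

A *convex surrogate* consists of a nonempty convex set $\Theta$ of ordered threshold vectors and jointly convex functions $\Psi(y,\cdot,\cdot):\Theta\times\mathbb R\to[0,\infty)$, one for each label. We collect them in a vector $\boldsymbol\Psi(\boldsymbol\theta,f)$ and write $\mathcal R_\Psi$ for the expected surrogate loss. This class contains the proportional odds model, where $\Theta$ is the set of strictly increasing vectors. It also contains least squares and least absolute deviation with rounding, where $\Theta$ is a single point.

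With *common thresholds*, $\mathcal R_\Psi$ is minimized over $\boldsymbol\theta\in\Theta$ and measurable $f:\mathcal X\to\mathbb R$. With *free thresholds*, $\boldsymbol\theta$ may be any measurable map from $\mathcal X$ to $\Theta$. In each setting, $\mathcal R_\Psi^*$ denotes the infimum.

Our constructions belong to the *sum-of-loss* family

$$\Psi_{\boldsymbol\Lambda}(y,\boldsymbol\theta,f)=\sum_{m=1}^{y-1}\Lambda_{y,m}\,\phi(f-\theta_m)+\sum_{m=y}^{k-1}\Lambda_{y,m}\,\phi(\theta_m-f), \tag{2}$$

where $\Lambda_{y,m}\ge0$ and $\phi\ge0$ is convex. The *hinge loss* is $\phi(t)=(1-t)_+$. The *immediate-threshold* weights equal one for $m\in\{y-1,y\}$ and zero otherwise. We restrict the thresholds to the polyhedron

$$\Theta_\gamma=\{\boldsymbol\theta:\ \theta_{m+1}-\theta_m\ge\gamma\ \text{ for }1\le m\le k-2\}.$$

The theorem of [12] concerns free thresholds in $\Theta_0$, functions $\phi$ with $\phi'(0)<0$, and the weights $\Lambda(\ell)_{y,m}=|\ell(y,m+1)-\ell(y,m)|$, which go back to Li and Lin [9].

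**Related work.** For free thresholds and the absolute error, excess risk bounds extending those of [1] appear in [11, 13]. For common thresholds, Bayes optimality is known under distributional assumptions such as the cumulative logit model [13, 17, 18].

The closest earlier result concerns surrogates of one real variable, which have no learned thresholds. Finocchiaro, Frongillo and Waggoner [3] characterized the losses that admit a consistent convex surrogate of this kind by Lambert's *orderability* [8]. Differentiable versions are given in [4, 7], and linear bounds for consistent polyhedral surrogates in [5]. Conditions (iv) and (v) of Result 3 are forms of orderability, and the idea of building a surrogate from monotone, rescaled loss differences comes from [3]. The use of subgradients in lower bounds follows [14]. Guarantees for inconsistent quadratic surrogates are studied in [16]. What we add is the treatment of learned thresholds, in both the upper and the lower bounds, and the optimal factor for losses that are not orderable.

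## 3 Calibration of Surrogate Loss Functions

We use the sequential notion of calibration of [12, 14], for the prediction rule (1), and allow a multiplicative factor.

**Definition** ($\rho$-calibration). A sequence $(\boldsymbol\theta^n,f_n)$ is *minimizing* if $\mathcal R_\Psi(\boldsymbol\theta^n,f_n)\to\mathcal R_\Psi^*$. A surrogate is *$\rho$-calibrated* if, for every distribution, every minimizing sequence satisfies $\limsup_n\mathcal R_\ell(\boldsymbol\theta^n,f_n)\le\rho\,\mathcal R_\ell^*$. It is *calibrated* if this holds with $\rho=1$.

Common thresholds couple the samples, so the surrogate risk cannot be minimized pointwise. We therefore prove bounds that hold for *every* admissible value of the thresholds. For $\mathbf p\in\Delta_k$ and $\boldsymbol\theta\in\Theta$, put

$$C(u)=\mathbf p^T\boldsymbol\Psi(\boldsymbol\theta,u),\qquad \delta(\mathbf p,\boldsymbol\theta,f)=C(f)-\inf_{u\in\mathbb R}C(u),$$

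and let $\mathcal E_\Psi(\boldsymbol\theta,f)=\mathbb E\,\delta(\boldsymbol\eta(X),\boldsymbol\theta(X),f(X))$. Since $C$ is continuous, the infimum may be taken over the rationals, so approximate minimizers can be chosen measurably. Whenever $\mathcal R_\Psi(\boldsymbol\theta,f)$ is finite, it follows that

$$\mathcal E_\Psi(\boldsymbol\theta,f)=\mathcal R_\Psi(\boldsymbol\theta,f)-\inf_{f'}\mathcal R_\Psi(\boldsymbol\theta,f')\le\mathcal R_\Psi(\boldsymbol\theta,f)-\mathcal R_\Psi^*. \tag{3}$$

A bound $\mathcal R_\ell\le\rho\,\mathcal R_\ell^*+c\,\mathcal E_\Psi$ thus gives $\rho$-calibration for common thresholds, for free thresholds, and for any class of threshold functions in between.

### 3.1 Calibration with separated thresholds

We first keep the weights of [12] and add only the spacing constraint.

**Result 1.** *Let $\ell$ be V-shaped and $\boldsymbol\Lambda=\boldsymbol\Lambda(\ell)$. For the hinge loss and thresholds in $\Theta_2$, every distribution and every $(\boldsymbol\theta,f)$ satisfy*

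$$\mathcal R_\ell(\boldsymbol\theta,f)\le2\,\mathcal R_\ell^*+\mathcal E_\Psi(\boldsymbol\theta,f).$$

*More generally, let $\phi\ge0$ be convex and nonincreasing, and let $0<\tau<\gamma$. Suppose that, almost everywhere, $|\phi'|\le\beta$ on $\mathbb R$, $|\phi'|\ge h>0$ on $(-\infty,\tau)$, and $|\phi'|\le\kappa$ on $(\gamma-\tau,\infty)$. Then, for thresholds in $\Theta_\gamma$,*

$$\mathcal R_\ell(\boldsymbol\theta,f)\le\Big(1+\frac\beta h\Big)\mathcal R_\ell^*+\frac{\mathcal E_\Psi(\boldsymbol\theta,f)}{\tau h}+\frac{\kappa\,\ell_{\max}}h. \tag{4}$$

*Proof.* The first claim is (4) with $\beta=h=\tau=1$, $\gamma=2$ and $\kappa=0$.

Fix $\mathbf p$, $\boldsymbol\theta$ and $f\in[\theta_{i-1},\theta_i]$, and let $z$ minimize $\mathbf p^T\mathbf L_z$. It suffices to prove the pointwise form of (4) for the prediction $i$. This is trivial if $z=i$. Reversing the labels and the real line if necessary, assume $z>i$. Split the conditional risk as $\mathbf p^T\mathbf L_j=A_j+B_j$, where

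$$A_j=\sum_{y<j}p_y\ell(y,j),\qquad B_j=\sum_{y>j}p_y\ell(y,j).$$

By the V-shape, $A_j$ is nondecreasing and $B_j$ is nonincreasing, with $A_1=B_k=0$. Collecting terms in (2) gives

$$C(u)=\sum_{m=1}^{k-1}(A_{m+1}-A_m)\,\phi(\theta_m-u)+\sum_{m=1}^{k-1}(B_m-B_{m+1})\,\phi(u-\theta_m).$$

If $u<\theta_i+\tau$, then $\theta_m-u>\gamma-\tau$ for $m>i$, and $u-\theta_m<\tau$ for $m\ge i$. For almost every such $u$ we obtain

$$C'(u)\le\beta A_{i+1}+\kappa\,\ell_{\max}-hB_i.$$

Integrate over $[f,f+\tau]$ and use $C(f+\tau)-C(f)\ge-\delta$. This gives $hB_i\le\beta A_{i+1}+\kappa\,\ell_{\max}+\delta/\tau$. Since $A_i\le A_{i+1}\le A_z\le\mathbf p^T\mathbf L_z$,

$$\mathbf p^T\mathbf L_i=A_i+B_i\le\Big(1+\frac\beta h\Big)\mathbf p^T\mathbf L_z+\frac{\delta}{\tau h}+\frac{\kappa\,\ell_{\max}}h.\qquad\square$$

For the logistic loss we may take $\beta=1$, $h=1/(1+e^\tau)$ and $\kappa=e^{\tau-\gamma}$. The factor is then $2+e^\tau$, and the last term of (4) decays exponentially in the spacing.

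### 3.2 Calibration with optimal weights

We describe a weight matrix by the slopes that it produces at the thresholds. Two lemmas, proved in the appendix, relate these slopes to the surrogate excess risk and to the target risk.

**Definition** (slope matrix). A *slope matrix* $\mathbf S$ is a sequence $\mathbf s_1\le\dots\le\mathbf s_{k-1}$ in $\mathbb R^k$ with $s_j(y)\ge0$ for $y\le j$ and $s_j(y)\le0$ for $y>j$. It is *strict* if no entry is zero. We write $\Psi^{\mathbf S}$ for the surrogate (2) with the hinge loss, thresholds in $\Theta_2$, and the nonnegative weights

$$\Lambda_{y,m}=\begin{cases}s_{m+1}(y)-s_m(y)&\text{if }m<y-1,\\ |s_m(y)|&\text{if }m\in\{y-1,y\},\\ s_m(y)-s_{m-1}(y)&\text{if }m>y.\end{cases} \tag{5}$$

Throughout, terms and conditions involving $\mathbf s_0$ or $\mathbf s_k$ are omitted.

**Lemma 1.** *For the surrogate $\Psi^{\mathbf S}$, if $\operatorname{pred}(\boldsymbol\theta,f)=i$, then*

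$$\delta(\mathbf p,\boldsymbol\theta,f)\ge\sum_{j<i}(\mathbf p^T\mathbf s_j)_++\sum_{j\ge i}(\mathbf p^T\mathbf s_j)_-.$$

For strict $\mathbf S$ and $a\le j<b$, let $\mathbf q^j_{a,b}\in\Delta_k$ be proportional to $|s_j(b)|\,\mathbf e_a+s_j(a)\,\mathbf e_b$. This is the distribution on $\{a,b\}$ orthogonal to $\mathbf s_j$. Define

$$\rho(\ell,\mathbf S)=\max_{a\le j<b}\ \max_{i\in\{j,j+1\}}\ \max_{z\in[k]}\ \frac{(\mathbf q^j_{a,b})^T\mathbf L_i}{(\mathbf q^j_{a,b})^T\mathbf L_z},\qquad\rho(\ell)=\inf_{\mathbf S\text{ strict}}\rho(\ell,\mathbf S). \tag{6}$$

For a definite loss the denominators are positive, and taking $z=i$ shows $\rho(\ell)\ge1$. Multiplying $\mathbf S$ by a positive constant does not change $\rho(\ell,\mathbf S)$.

**Lemma 2.** *Let $\ell$ be definite. The infimum in (6) is attained. Moreover, let $\mathbf S$ be strict, $r=\rho(\ell,\mathbf S)$ and $s_{\min}=\min_{j,y}|s_j(y)|$. Then, for all $\mathbf p\in\Delta_k$ and $i,z\in[k]$,*

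$$\mathbf p^T\mathbf L_i\le r\,\mathbf p^T\mathbf L_z+\frac{r\,\ell_{\max}}{s_{\min}}\Big[(\mathbf p^T\mathbf s_{i-1})_++(\mathbf p^T\mathbf s_i)_-\Big].$$

The lower bounds use finite instance spaces. For a distribution $Q$ on such an $\mathcal X\times[k]$, write $\mathbf Q_x=(Q(x,y))_y$ and $\mathcal R_Q(\boldsymbol\theta,f)=\sum_x\mathbf Q_x^T\boldsymbol\Psi(\boldsymbol\theta,f(x))$. The next lemma, also proved in the appendix, lets us pass to the limit without assuming that minimizers exist.

**Lemma 3.** *Consider a convex surrogate with common thresholds on a finite $\mathcal X$, and let $Q_n\to Q$. Suppose that $\limsup_n\mathcal R_{Q_n}(\boldsymbol\theta^n,f_n)\le\mathcal R_Q(\boldsymbol\theta,f)$ for all $\boldsymbol\theta\in\operatorname{ri}\Theta$ and all $f$. Then $(\boldsymbol\theta^n,f_n)$ is minimizing for $Q$.*

We can now state the main theorem.

**Result 2.** *Let $\ell$ be a definite V-shaped loss.*

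*(a) There is a slope matrix $\mathbf S$ such that $\Psi=\Psi^{\mathbf S}$ satisfies, for every distribution and every $(\boldsymbol\theta,f)$,*

$$\mathcal R_\ell(\boldsymbol\theta,f)\le\rho(\ell)\,\mathcal R_\ell^*+\mathcal E_\Psi(\boldsymbol\theta,f).$$

*(b) For every convex surrogate with common thresholds, there are a distribution on at most $k^2$ instances and a minimizing sequence such that, for all $n$,*

$$\mathcal R_\ell(\boldsymbol\theta^n,f_n)\ge\max\{\rho(\ell)\,\mathcal R_\ell^*,\ \ell_{\min}/2\}.$$

*Consequently, a $\rho$-calibrated convex surrogate with common thresholds exists if and only if $\rho\ge\rho(\ell)$, and $\rho(\ell)\le2$.*

*Proof.* For (a), take $\mathbf S$ attaining (6), scaled so that $s_{\min}=\rho(\ell)\,\ell_{\max}$. Combine Lemmas 1 and 2 and take expectations. The final assertion follows from (a), (b), (3) and Result 1.

In (b), a distribution that is bad for one threshold vector may cause the surrogate to learn another. We use a fixed point to find a distribution that is bad for the thresholds it produces.

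Suppose first that $\Theta$ contains no strictly increasing vector. By convexity there is a $j$ with $\theta_{j-1}=\theta_j$ throughout $\Theta$. Label $j$ is never predicted, and taking $Y=j$ almost surely proves (b). Otherwise, every vector in $\operatorname{ri}\Theta$ is strictly increasing. Being convex and finite, $\boldsymbol\Psi$ is continuous on $\operatorname{ri}\Theta\times\mathbb R$.

*Step 1: bad distributions for given thresholds.* Let $\mathcal X=[k]^2$. At the instance $x=(i,z)$ we will force the prediction $i$ and compare it with $z$. Let $\mathcal Q$ be the simplex of distributions on $\mathcal X\times[k]$. For $\boldsymbol\theta\in\operatorname{ri}\Theta$, let $K(\boldsymbol\theta)$ be the set of $Q\in\mathcal Q$ such that, for all $x=(i,z)$ and $u>0$,

$$\begin{aligned}\mathbf Q_x^T\boldsymbol\Psi(\boldsymbol\theta,\theta_{i-1}-u)&\ge\mathbf Q_x^T\boldsymbol\Psi(\boldsymbol\theta,\theta_{i-1})&&\text{if }i>1,\\ \mathbf Q_x^T\boldsymbol\Psi(\boldsymbol\theta,\theta_i+u)&\ge\mathbf Q_x^T\boldsymbol\Psi(\boldsymbol\theta,\theta_i)&&\text{if }i<k,\end{aligned} \tag{7}$$

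and such that

$$\sum_{x=(i,z)}\mathbf Q_x^T\mathbf L_i\ \ge\ \max\Big\{\rho(\ell)\sum_{x=(i,z)}\mathbf Q_x^T\mathbf L_z,\ \frac{\ell_{\min}}2\Big\}. \tag{8}$$

These conditions amount to linear inequalities in $Q$ with coefficients continuous in $\boldsymbol\theta$. Hence $K$ has convex values and a closed graph in $\operatorname{ri}\Theta\times\mathcal Q$.

We claim that $K(\boldsymbol\theta)$ is nonempty. Let $s_j(y)$ be a subgradient of $\Psi(y,\boldsymbol\theta,\cdot)$ at $\theta_j$, so that $\mathbf s_1\le\dots\le\mathbf s_{k-1}$. Suppose that $\mathbf p\in\Delta_k$ satisfies

$$\mathbf p^T\mathbf s_{i-1}\le0\le\mathbf p^T\mathbf s_i. \tag{9}$$

Then the distribution concentrated on the instance $(i,z)$, with conditional distribution $\mathbf p$, satisfies (7) by the subgradient inequality. We choose $\mathbf p$, $i$ and $z$ so that (8) also holds.

- Suppose $s_y(y)\le0$ for some $y<k$. Let $i$ be the first index above $y$ with $s_i(y)\ge0$, or $i=k$ if there is none. Then $\mathbf p=\mathbf e_y$ satisfies (9), and (8) holds with $z=y$.
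- The case where $s_{y-1}(y)\ge0$ for some $y>1$ is symmetric.
- Otherwise $\mathbf S$ is a strict slope matrix. Take $(a,j,b,i,z)$ attaining $\rho(\ell,\mathbf S)$, and let $\mathbf p=\mathbf q^j_{a,b}$. Since $\mathbf p^T\mathbf s_j=0$ and $i\in\{j,j+1\}$, monotonicity gives (9). By definition, $\mathbf p^T\mathbf L_i\ge\rho(\ell)\,\mathbf p^T\mathbf L_z$. By maximality of $i$, we also have $\mathbf p^T\mathbf L_i\ge\mathbf p^T(\mathbf L_j+\mathbf L_{j+1})/2\ge\ell_{\min}/2$.

*Step 2: learned thresholds for a given distribution.* Write $\operatorname{ri}\Theta$ as an increasing union of nonempty compact convex sets $T_n$. The function $V(\boldsymbol\theta,Q)=\inf_f\mathcal R_Q(\boldsymbol\theta,f)$ is finite and, by joint convexity, convex in $\boldsymbol\theta$. It is therefore continuous in $\boldsymbol\theta$ on $\operatorname{ri}\Theta$. So the set

$$M_n(Q)=\operatorname*{arg\,min}_{\boldsymbol\theta\in T_n}V(\boldsymbol\theta,Q)$$

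is nonempty and convex.

The map $M_n$ has a closed graph. Indeed, let $Q_m\to Q$ and $\boldsymbol\theta^m\to\boldsymbol\theta$, with $\boldsymbol\theta^m\in M_n(Q_m)$. There are $\varepsilon_m\to0$ such that $Q_m\ge(1-\varepsilon_m)Q$ entrywise. Since $\Psi\ge0$, every $\boldsymbol\theta'\in T_n$ and every $f'$ satisfy

$$(1-\varepsilon_m)V(\boldsymbol\theta^m,Q)\le V(\boldsymbol\theta^m,Q_m)\le\mathcal R_{Q_m}(\boldsymbol\theta',f').$$

In the limit, $V(\boldsymbol\theta,Q)\le\mathcal R_Q(\boldsymbol\theta',f')$, which means $\boldsymbol\theta\in M_n(Q)$.

*Step 3: a fixed point.* Kakutani's theorem [6] states that a set-valued map from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Apply it to $(\boldsymbol\theta,Q)\mapsto M_n(Q)\times K(\boldsymbol\theta)$ on $T_n\times\mathcal Q$. We obtain $\boldsymbol\theta^n\in M_n(Q_n)$ with $Q_n\in K(\boldsymbol\theta^n)$.

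By (7) and continuity, restricting the score at $(i,z)$ to the nonempty interval $[\theta^n_{i-1},\theta^n_i)$ does not change the infimum of the surrogate risk. Hence there is a score $f_n$ that predicts $i$ at every $(i,z)$ and satisfies

$$\mathcal R_{Q_n}(\boldsymbol\theta^n,f_n)\le\mathcal R_{Q_n}(\boldsymbol\theta,f)+1/n\qquad\text{for all }\boldsymbol\theta\in T_n\text{ and all }f.$$

Pass to a subsequence along which $Q_n\to Q$. By Lemma 3, $(\boldsymbol\theta^n,f_n)$ is minimizing for $Q$. The limit $Q$ satisfies (8). Under $Q$, the left side of (8) equals $\mathcal R_\ell(\boldsymbol\theta^n,f_n)$, while $\sum_x\mathbf Q_x^T\mathbf L_z\ge\mathcal R_\ell^*$. This proves (b). $\square$

The optimal weights depend only on $\ell$. For fixed $r$, clearing denominators turns $\rho(\ell,\mathbf S)\le r$ into $O(k^4)$ homogeneous linear inequalities in $\mathbf S$. Strictness can be imposed as $s_j(y)\ge1$ for $y\le j$ and $s_j(y)\le-1$ for $y>j$. Bisection on $r\in[1,2]$ therefore finds weights whose factor is within $\varepsilon$ of $\rho(\ell)$ by solving $O(\log(1/\varepsilon))$ linear programs.

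### 3.3 Exact calibration

We now identify the losses with factor one. The necessary condition comes from the following lemma, proved in the appendix.

**Lemma 4.** *Let $\ell$ be definite, and suppose that some convex surrogate is $\rho$-calibrated, with common or with free thresholds. If $a<j<b$, then every continuous path in $\Delta_k$ from $\mathbf e_a$ to $\mathbf e_b$ contains a point $\mathbf p$ with $\mathbf p^T\mathbf L_j\le\rho\min_z\mathbf p^T\mathbf L_z$.*

**Result 3.** *For a definite V-shaped loss, the following are equivalent.*

- *(i) $\rho(\ell)=1$.*
- *(ii) Some convex surrogate is calibrated with common thresholds.*
- *(iii) Some convex surrogate is calibrated with free thresholds.*
- *(iv) $\mathbf p^T\mathbf L_j\le\max\{\mathbf p^T\mathbf L_{j-1},\mathbf p^T\mathbf L_{j+1}\}$ for all $\mathbf p\in\Delta_k$ and $1<j<k$.*
- *(v) There are numbers $c_j\ge1$ such that $\mathbf s_j=c_j(\mathbf L_{j+1}-\mathbf L_j)$ is nondecreasing in $j$.*

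*For any V-shaped loss satisfying (v), definite or not, the surrogate $\Psi=\Psi^{\mathbf S}$ satisfies, in both settings,*

$$\mathcal R_\ell(\boldsymbol\theta,f)-\mathcal R_\ell^*\le\mathcal R_\Psi(\boldsymbol\theta,f)-\mathcal R_\Psi^*. \tag{10}$$

*In particular, (10) holds with $c_j=1$ whenever each $\ell(y,\cdot)$ is convex.*

*Proof.* Under (v), the V-shape makes $\mathbf S$ a slope matrix. If the prediction is $i$ and $z>i$, Lemma 1 gives

$$\mathbf p^T(\mathbf L_i-\mathbf L_z)=-\sum_{j=i}^{z-1}\frac{\mathbf p^T\mathbf s_j}{c_j}\le\sum_{j\ge i}(\mathbf p^T\mathbf s_j)_-\le\delta.$$

For $z<i$ we use the other sum in Lemma 1. Together with (3), this proves (10), so (v) implies (ii) and (iii). Conditions (i) and (ii) are equivalent by Result 2.

Suppose that (iv) fails at $(\mathbf p,j)$. Label $j$ is strictly worse than $j-1$ on the segment from $\mathbf e_{j-1}$ to $\mathbf p$. It is strictly worse than $j+1$ on the segment from $\mathbf p$ to $\mathbf e_{j+1}$. By Lemma 4, both (ii) and (iii) fail.

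Finally, assume (iv) and put $\mathbf d_j=\mathbf L_{j+1}-\mathbf L_j$. Then $\min\{\mathbf p^T\mathbf d_{j-1},-\mathbf p^T\mathbf d_j\}\le0$ for all $\mathbf p$. The minimax theorem for matrix games gives $\lambda_j\in[0,1]$ with $\lambda_j\mathbf d_{j-1}\le(1-\lambda_j)\mathbf d_j$. We have $\lambda_j\ne1$ because $d_{j-1}(j-1)>0$, and $\lambda_j\ne0$ because $d_j(j+1)<0$. Setting $c_j=c_{j-1}(1-\lambda_j)/\lambda_j$, with $c_1$ large enough, gives (v). $\square$

When $c_j=1$ and $\ell$ is definite, the constant in (10) is sharp. For $Y=1$ and $f=\theta_1$, both sides equal $\ell(1,2)$.

Result 3 also delimits the theorem of [12]. For $k\ge3$ the zero-one loss violates (iv), so no convex surrogate is calibrated for it under the rule (1), even with free thresholds. For such losses, the conclusion about this rule in [12] concerns exact minimizers only, which is how the journal version [13] states it. Whenever that conclusion extends to minimizing sequences for a definite loss, (10) shows that common thresholds already suffice.

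### 3.4 Calibration for metric losses

For metrics, the optimization problem (6) has an explicit solution, and a single surrogate is optimal for all of them.

**Result 4.** *If a V-shaped loss $\ell$ is a metric on $[k]$, then*

$$\rho(\ell)=\max_{a\le j\le b,\ a<b}\frac{\ell(a,j)+\ell(j,b)}{\ell(a,b)}.$$

*The immediate-threshold hinge surrogate on $\Theta_2$ attains this factor. No convex surrogate has a smaller one, even with free thresholds.*

*Proof.* Call the right side $r$. The immediate-threshold weights correspond to $s_j(y)=1$ for $y\le j$ and $s_j(y)=-1$ for $y>j$. Then $\mathbf q^j_{a,b}=(\mathbf e_a+\mathbf e_b)/2$, and the triangle inequality in the denominator of (6) gives $\rho(\ell,\mathbf S)\le r$. By Lemmas 1 and 2, this surrogate is $r$-calibrated.

Conversely, let a convex surrogate be $\rho$-calibrated in either setting. Then $\rho\ge1$, which covers $j\in\{a,b\}$. For $a<j<b$, Lemma 4 gives $\mathbf p=(1-t)\mathbf e_a+t\mathbf e_b$ with

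$$\min(t,1-t)\,[\ell(a,j)+\ell(j,b)]\le\mathbf p^T\mathbf L_j\le\rho\min(t,1-t)\,\ell(a,b).$$

Since $\mathbf p^T\mathbf L_j>0$, we have $0<t<1$, and hence $\rho\ge r$. Result 2 now gives $\rho(\ell)=r$. $\square$

In particular, the zero-one loss has factor two for every $k\ge3$. One might hope to improve on this by discarding the learned thresholds and refitting them on the target loss, as in [17]. As $k$ grows, the worst-case gain from any such step vanishes.

**Result 5.** *Let $\ell$ be the zero-one loss. For every convex surrogate with common thresholds, there is a distribution with $Y$ uniform and $\mathcal R_\ell^*\le1/2$ that has a minimizing sequence of constant scores. Any prediction that depends on $X$ only through these scores has risk $1-1/k\ge(2-2/k)\,\mathcal R_\ell^*$.*

*Proof.* See the appendix. $\square$

## 4 Examples

The table lists consequences of Results 3 and 4 for $k\ge3$. Each row uses the hinge loss and thresholds in $\Theta_2$.

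| Loss $\ell(y,j)$ | $\rho(\ell)$ | Optimal weights |
|---|---|---|
| $\lvert y-j\rvert$ | $1$ | immediate-threshold |
| $(y-j)^2$ | $1$ | $1$ on the thresholds adjacent to $y$, $2$ on the others |
| $\lvert y-j\rvert^\alpha$, $0<\alpha<1$ | $2^{1-\alpha}$ | immediate-threshold |
| $\min(\lvert y-j\rvert,c)$, $c\in[k-1]$ | $\min(2,(k-1)/c)$ | immediate-threshold |
| zero-one | $2$ | immediate-threshold |

For convex losses, the weights (5) on the thresholds not adjacent to $y$ are second differences of $\ell$, whereas those of [12] are first differences. Thus the immediate-threshold surrogate, which [12] pairs with the zero-one loss, becomes consistent for the absolute error once the thresholds are separated.

**The spacing cannot be dropped.** Take the zero-one loss, for which $\boldsymbol\Lambda(\ell)$ gives the immediate-threshold weights, with the hinge loss on $\Theta_0$. For each $1<j<k$, place mass $\alpha>0$ on an instance whose label is always $j$. On one further instance, place mass $\mu>\alpha$ on each of the labels $1$ and $k$, with $(k-2)\alpha+2\mu=1$. Since $\phi(t)\ge1-t$,

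$$\mathcal R_\Psi(\boldsymbol\theta,f)\ge2\mu+2(k-2)\alpha+(\mu-\alpha)(\theta_{k-1}-\theta_1),$$

with equality when all thresholds and scores are zero. Every minimizer therefore has equal thresholds and predicts only $1$ or $k$. Its risk is $(k-2)\alpha+\mu$, while the Bayes risk is $\mu$. The ratio tends to $k-1$ as $\mu/\alpha\to1$, against two in Result 1.

**The thresholds still adapt to the data.** Let $\mathcal F$ be a class of scores closed under positive scaling, such as the linear functions. Suppose that $\theta_{Y-1}<f(X)<\theta_Y$ almost surely, for some $f\in\mathcal F$ and strictly increasing $\boldsymbol\theta$. Then $t\boldsymbol\theta\in\Theta_2$ for large $t$. For the hinge surrogates of Results 1–3, dominated convergence gives $\mathcal R_\Psi(t\boldsymbol\theta,tf)\to0$. Their pointwise bounds at $\mathbf p=\mathbf e_y$ give $\mathcal R_\ell\le\mathcal R_\Psi$. Minimizing over $\Theta_2\times\mathcal F$ therefore drives the $\ell$-risk to zero, whatever the relative widths of the classes. Thresholds fixed in advance do not give this guarantee.

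## 5 Conclusion and Future Work

We have determined the best guarantee that convex threshold models can offer with common thresholds. For each definite V-shaped loss it is a factor $\rho(\ell)\le2$ times the Bayes risk, attained by a weighted sum of hinge losses with separated thresholds. For convex losses, including the absolute and squared errors, the resulting method is consistent under every distribution and satisfies a sharp linear excess risk bound.

Some questions remain open. Free and common thresholds have the same optimal factor for metrics and when $\rho(\ell)=1$, but we do not know whether they do for every loss. Our optimal surrogates use the hinge loss. For the logistic loss we have only the upper bound (4), and the exponential loss is not covered. It would be useful to know the best factor for each prescribed $\phi$.

## 6 Appendix

**Proof of Lemma 1.** Let $u\in(\theta_j-1,\theta_j+1)$. The thresholds are at least two apart, so $(1+u-\theta_m)_+$ has slope $1$ for $m\le j$ and slope $0$ for $m>j$. Likewise, $(1+\theta_m-u)_+$ has slope $-1$ for $m\ge j$ and slope $0$ for $m<j$. By (5), the slope of $\Psi^{\mathbf S}(y,\boldsymbol\theta,\cdot)$ on this interval is

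$$\sum_{y\le m\le j}\Lambda_{y,m}-\sum_{j\le m<y}\Lambda_{y,m}=s_j(y).$$

Hence the convex function $C$ has slope $\sigma_j=\mathbf p^T\mathbf s_j$ there.

Since $\sigma_j$ is nondecreasing, at most one of the two sums in the lemma is nonzero. Suppose it is the second, and let $r\ge i$ be the last index with $\sigma_r<0$. Then $C$ is nonincreasing on $(-\infty,\theta_r+1]$. The intervals $[\theta_j,\theta_j+1]$, for $i\le j\le r$, are disjoint subsets of $[f,\theta_r+1]$. Therefore

$$\delta\ge C(f)-C(\theta_r+1)\ge\sum_{j=i}^r(-\sigma_j).$$

The first sum is handled symmetrically, with the intervals $[\theta_j-1,\theta_j]$. $\square$

**Proof of Lemma 2.** We begin with attainment. Fix a strict $\mathbf S^0$ and put $M=\rho(\ell,\mathbf S^0)\,\ell_{\max}/\ell_{\min}$. It suffices to consider strict $\mathbf S$ with $\rho(\ell,\mathbf S)\le\rho(\ell,\mathbf S^0)$ and $s_1(1)=1$. Taking $(i,z)=(j+1,a)$ and $(i,z)=(j,b)$ in (6) gives

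$$M^{-1}\le|s_j(b)|/s_j(a)\le M\qquad\text{for }a\le j<b.$$

By monotonicity, $1\le s_j(1)\le M|s_j(k)|\le M|s_1(k)|\le M^2$. All entries thus have modulus in $[M^{-2},M^4]$. The slope matrices with this property form a compact set on which $\rho(\ell,\cdot)$ is continuous, so the infimum is attained.

Next, let $P_i$ be the polytope of those $\mathbf p\in\Delta_k$ that satisfy (9). We show that $\mathbf p^T\mathbf L_i\le r\,\mathbf p^T\mathbf L_z$ on $P_i$ by checking its vertices.

A vertex at which no inequality of (9) is tight is a vertex $\mathbf e_y$ of $\Delta_k$. The signs of $\mathbf S$ force $y=i$, and $\mathbf e_i^T\mathbf L_i=0$. Any other vertex lies in $H_j=\{\mathbf p\in\Delta_k:\mathbf p^T\mathbf s_j=0\}$ for some $j\in\{i-1,i\}$. Since $\mathbf s_j$ has no zero entry, $H_j$ is the convex hull of the points $\mathbf q^j_{a,b}$. At these points the inequality holds by (6).

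For general $\mathbf p$, let $D=(\mathbf p^T\mathbf s_{i-1})_++(\mathbf p^T\mathbf s_i)_-$ and $\mathbf p'=\mathbf p+(D/s_{\min})\,\mathbf e_i$. Since $s_{i-1}(i)\le-s_{\min}$ and $s_i(i)\ge s_{\min}$, the vector $\mathbf p'$ is a positive multiple of a point of $P_i$. Thus

$$\mathbf p^T\mathbf L_i=\mathbf p'^T\mathbf L_i\le r\,\mathbf p'^T\mathbf L_z\le r\,\mathbf p^T\mathbf L_z+r\,\ell_{\max}D/s_{\min}.\qquad\square$$

**Proof of Lemma 3.** There are $\varepsilon_n\to0$ with $Q_n\ge(1-\varepsilon_n)Q$. Since $\Psi\ge0$, the hypothesis gives $\limsup_n\mathcal R_Q(\boldsymbol\theta^n,f_n)\le\mathcal R_Q(\boldsymbol\theta,f)$ for all $\boldsymbol\theta\in\operatorname{ri}\Theta$ and all $f$.

To extend this to $\boldsymbol\theta\in\Theta$, fix $\boldsymbol\theta^\circ\in\operatorname{ri}\Theta$. For $0<t\le1$, the point $(1-t)\boldsymbol\theta+t\boldsymbol\theta^\circ$ lies in $\operatorname{ri}\Theta$. With the score $f$, its risk is at most $(1-t)\mathcal R_Q(\boldsymbol\theta,f)+t\mathcal R_Q(\boldsymbol\theta^\circ,f)$. Let $t\to0$. $\square$

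**Proof of Lemma 4.** We use a single instance, so the two settings coincide and a decision is a point $\omega=(\boldsymbol\theta,f)$ of $\Theta\times\mathbb R$. Under $\mathbf e_y$ the Bayes risk is zero, so every minimizing sequence eventually predicts $y$. In particular, some vector in $\Theta$ has $\theta_{j-1}<\theta_j$. Let $\omega^\circ$ consist of this vector and the score $(\theta_{j-1}+\theta_j)/2$.

Let $\boldsymbol\pi:[0,1]\to\Delta_k$ be the path. Let $I_<$, $I_=$ and $I_>$ be the sets of $t$ for which $\boldsymbol\pi(t)$ has a minimizing sequence whose predictions are all below $j$, all equal to $j$, and all above $j$, respectively. Passing to subsequences shows that these sets cover $[0,1]$. We have $0\in I_<$ and $1\in I_>$. Each set is closed: if its elements $t_n$ converge to $t$, choose a decision of the required type within $1/n$ of optimal for $\boldsymbol\pi(t_n)$, and apply Lemma 3.

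Suppose that $I_=$ is empty. By connectedness, some $t$ lies in $I_<\cap I_>$. Let $\omega_n^<$ and $\omega_n^>$ be the corresponding sequences. The linear function $f-(\theta_{j-1}+\theta_j)/2$ is negative at $\omega_n^<$ and nonnegative at $\omega_n^>$, so it vanishes at some $\omega_n$ on the segment between them. By convexity, $(1-1/n)\,\omega_n+\omega^\circ/n$ is a minimizing sequence. Each of its scores is the midpoint of an interval $[\theta_{j-1},\theta_j]$ of positive length, so it predicts $j$. This is a contradiction.

Hence some $t$ lies in $I_=$, and $\rho$-calibration gives the claim for $\mathbf p=\boldsymbol\pi(t)$. $\square$

**Proof of Result 5.** Write $\operatorname{ri}\Theta$ as an increasing union of nonempty compact convex sets $T_n$. Put $\Psi_n(y,\boldsymbol\theta,u)=\Psi(y,\boldsymbol\theta,u)+u^2/n$. The function $\sum_y\Psi_n(y,\cdot,\cdot)$ is continuous and coercive on $T_n\times\mathbb R$, so it has a minimizer $(\boldsymbol\theta^n,u_n)$ there.

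Working in the affine hull of $\Theta\times\mathbb R$, the optimality condition gives subgradients $(\mathbf g_y,s(y))$ of $\Psi_n(y,\cdot,\cdot)$ at this point such that

$$\sum_ys(y)=0,\qquad\sum_y\mathbf g_y^T(\boldsymbol\theta-\boldsymbol\theta^n)\ge0\quad\text{for all }\boldsymbol\theta\in T_n.$$

The uniform distribution thus belongs to the polytope $\{\mathbf p\in\Delta_k:\mathbf p^T\mathbf s=0\}$, whose vertices have at most two nonzero entries. By Carathéodory's theorem it is a convex combination $\sum_{x=1}^k\mu_x\mathbf q_x$ of such vertices. Define $Q_n(x,y)=\mu_xq_x(y)$ on $[k]\times[k]$. For $\boldsymbol\theta\in T_n$ and any score $f$, the subgradient inequality gives

$$\begin{aligned}&\sum_{x,y}Q_n(x,y)\big[\Psi_n(y,\boldsymbol\theta,f(x))-\Psi_n(y,\boldsymbol\theta^n,u_n)\big]\\&\qquad\ge\frac1k\sum_y\mathbf g_y^T(\boldsymbol\theta-\boldsymbol\theta^n)+\sum_x\mu_x(\mathbf q_x^T\mathbf s)(f(x)-u_n)\ge0.\end{aligned}$$

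Hence $\mathcal R_{Q_n}(\boldsymbol\theta^n,u_n)\le\mathcal R_{Q_n}(\boldsymbol\theta,f)+\max_xf(x)^2/n$. Pass to a subsequence along which $Q_n\to Q$. By Lemma 3, the thresholds $\boldsymbol\theta^n$ and the constant scores $u_n$ form a minimizing sequence for $Q$.

Under $Q$, the label is uniform and each instance carries at most two labels, so $\mathcal R_\ell^*\le1/2$. A prediction that does not depend on $X$ has risk $1-1/k$. $\square$
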